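\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathbf M}
\newcommand{\dd}{\mathop{}\!\mathrm d}
\newcommand{\wick}[1]{{:}e^{#1}{:}\,}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\title{A Mecke-type characterization of one-dimensional\\ Gaussian multiplicative chaos in the $L^2$ phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

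\begin{abstract}
Let $K$ be a positive definite kernel on an interval, equal to $-\gamma^2\log|x-y|$ plus a $C^2$ function, with $\gamma^2<1$. Consider a random measure whose intensity is finite with a continuous positive density, and whose Palm version at $x$ is obtained by multiplication with $e^{K(x,\cdot)}$. We prove that it is a Gaussian multiplicative chaos up to a random factor, and we determine when this factor is trivial. No underlying field is assumed. As an application, for one-cut $\beta$-ensembles with $\beta<1$, a continuous potential and a continuous positive bulk density, we show that the $\beta$-th power of the weighted characteristic polynomial, normalized to have mass one, converges to a normalized chaos.
\end{abstract}

\section{Introduction and the main result}

Let $X\subseteq\R$ be an open interval, and let $\sigma$ be a finite measure on $X$ with a continuous, strictly positive density. We write $\M$ for the space of Radon measures on $X$. A \emph{random measure} is a random element of $\M$. For $m\in\M$, we write $mB$ for the mass of a set $B$, and $\varphi m$ for the measure with density $\varphi$ with respect to $m$. All functions on $\M$ are tacitly measurable.

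Throughout, a \emph{kernel} is a function
\begin{equation}\label{eq:K}
K(x,y)=\gamma^2\log\frac1{|x-y|}+g(x,y),\qquad 0\le\gamma^2<1,\qquad g\in C^2(X\times X)\text{ symmetric}.
\end{equation}
We set $K(x,x):=0$ and $K_x:=K(x,\cdot)$. By Fubini's theorem, if $m\in\M$ then $e^{K_x}m\in\M$ for a.e.\ $x$. The kernel is \emph{positive definite} if $\langle\rho,K\rho\rangle:=\iint K(x,y)\rho(x)\rho(y)\dd x\dd y\ge0$ for all $\rho\in C_c^\infty(X)$. It is \emph{conditionally positive definite} if this holds whenever $\int\rho=0$. For $a\in C^2(X)$ we put $K^a(x,y):=K(x,y)-a(x)-a(y)$.

\paragraph{Gaussian multiplicative chaos}
Let $K$ be positive definite, let $h$ be a centered Gaussian random distribution with covariance $K$, and let $h_\eps$ be its convolution with a smooth mollifier. Kahane's \emph{chaos with kernel $K$ and intensity $\sigma$}, see~\cite{Kah85,Ber17}, is the random measure
\[
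N=\wick{h}\sigma:=\lim_{\eps\to0}\exp\big(h_\eps-\tfrac12\E[h_\eps^2]\big)\,\sigma .
\]
The construction is non-degenerate for $\gamma^2<2$. The range $\gamma^2<1$ is called the $L^2$ phase. The Cameron--Martin formula identifies the Palm measures of $N$.

\begin{theorem*}[Rooted chaos, cf.~{\cite[Thm.~4]{Sha16}, \cite[\S3.5]{BerPow}}]
The chaos $M=N$ satisfies, for every $F\colon\M\times X\to[0,\infty]$,
\begin{equation}\label{eq:Mecke}
\E\Big[\int F(M,x)\dd M(x)\Big]=\int\E\big[F(e^{K_x}M,x)\big]\dd\sigma(x).
\end{equation}
\end{theorem*}

Replacing $e^{K_x}M$ by $M+\delta_x$ turns \eqref{eq:Mecke} into the identity by which Mecke~\cite{Mec67} characterized the Poisson process. Dello Schiavo and Lytvynov~\cite{DSL} characterized the Dirichlet--Ferguson process in the same way, with $(1-T)M+T\delta_x$ for an independent Beta variable $T$; see also Last~\cite{Las20}. In both cases the root is an atom, and the identity determines all moments and hence the law. In \eqref{eq:Mecke} the root carries no mass, and the moments of $NB$ of order $p\ge 2/\gamma^2$ are infinite for every interval $B$. Moreover, over a one-point space, \eqref{eq:Mecke} is the size-bias equation of the lognormal law. That equation has infinitely many solutions, some of them discrete; see~\cite{AGK19}.

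\paragraph{Main result}
We show that on an interval this one-point ambiguity is the only one. Call a function $F$ \emph{scale-invariant} if it does not change when its measure argument is multiplied by a positive constant. We write $\nu\approx\nu'$ if $\E[F(\nu)]=\E[F(\nu')]$ for all scale-invariant $F\ge0$. In other words, $\nu$ and $\nu'$ agree in law up to a random factor.

\begin{theorem}[A Mecke-type characterization of the chaos]\label{t:main}
Let $K$ be as in \eqref{eq:K}, so that $\gamma^2<1$. For a random measure $\nu$ on $X$, the following are equivalent:
\begin{enumerate}[$(i)$]
\item for some $a\in C^2(X)$ the kernel $K^a$ is positive definite and $e^a\nu\approx N$, where $N$ is the chaos with kernel $K^a$ and intensity $\sigma$;
\item there is a random measure $\mu$ such that, for every scale-invariant $F\colon\M\times X\to[0,\infty]$,
\begin{equation}\label{eq:pair}
\E\Big[\int F(\mu,x)\dd\mu(x)\Big]=\int\E\big[F(e^{K_x}\nu,x)\big]\dd\sigma(x).
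\end{equation}
\end{enumerate}
In this case, $(i)$ holds for every $a\in C^2(X)$ such that $K^a$ is positive definite.
\end{theorem}

Condition $(ii)$ does not require $\mu$ and $\nu$ to have the same law, and it places no positivity assumption on $K$. Under the full identity \eqref{eq:Mecke} we can also decide whether the random factor is trivial.

\begin{theorem}\label{t:exact}
Let $K$ as in \eqref{eq:K} be positive definite, let $N$ be the chaos with kernel $K$ and intensity $\sigma$, and set
\[
\kappa:=\inf\Big\{\langle\rho,K\rho\rangle:\rho\in C_c^\infty(X),\ \textstyle\int\rho=1\Big\}.
\]
Every random measure $M$ satisfying \eqref{eq:Mecke} has $M\approx N$. Identity \eqref{eq:Mecke} determines the law of $M$ if and only if $\kappa=0$.
\end{theorem}

\begin{remark}
The kernel $-\gamma^2\log|e^{ix}-e^{iy}|$ on $X=(0,2\pi)$ has $\kappa=0$. Hence, for $\gamma^2<1$, the standard chaos on the circle is the only random measure satisfying \eqref{eq:Mecke} with this kernel and uniform $\sigma$.
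\end{remark}

\begin{remark}
The closest earlier result is due to Shamov~\cite[Thm.~4, Cor.~5]{Sha16}; see also~\cite{Aru}. There the measure is assumed to be a function of a given Gaussian field, and the test function $F$ depends on that field. Here the field has to be produced from the identity. Other characterizations rest on a scaling equation with a lognormal factor~\cite{ARV13}, or on the Markov property of the Gaussian free field~\cite{BisLou19}, so they too have a Gaussian object in their hypotheses. For Brownian multiplicative chaos, see~\cite{Jeg}.
\end{remark}

\begin{remark}
Our proof does not cover $1\le\gamma^2<2$, and we do not know whether the theorems hold in that range. The main obstacle is that the transform $G_m$ in \eqref{eq:G} may have zeros when its exponent exceeds one.
\end{remark}

\paragraph{Motivations and applications}
One-dimensional chaos describes powers of characteristic polynomials of random matrices. Convergence is known for Hermitian models with $\beta=2$~\cite{BWW18,CFLW21}, for the Gaussian ensembles with $\beta=1,4$~\cite{Kiv24}, and for circular $\beta$-ensembles~\cite{ChhNaj,LamNaj}. These proofs use precise asymptotics or an exact solution of the model. Identity \eqref{eq:pair}, on the other hand, is the macroscopic limit of the Gibbs property of a logarithmic gas. Theorem~\ref{t:main} therefore gives convergence with the law of large numbers as the only probabilistic input. We carry this out in Theorem~\ref{t:beta}, for $\beta<1$ and the exponent $\beta$.

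\paragraph{Plan of the work}
Section~\ref{s:prel} collects facts about the chaos and about identity \eqref{eq:pair}. In \S\ref{s:proof} we first treat the pure logarithmic kernel, for which a contour integral turns \eqref{eq:pair} into a recurrence for moments. We then reduce a general kernel to this case by multiplying with an independent chaos, and derive two corollaries. Section~\ref{s:appl} contains the application.

\section{Preliminaries}\label{s:prel}

The letter $c$ denotes positive constants that may change from line to line. Fix $\rho_0\in C_c^\infty(X)$ with $\int\rho_0=1$. For $a:=K\rho_0-\frac12\langle\rho_0,K\rho_0\rangle$ we have $K^a\rho_0=0$. We call this $K^a$ the \emph{centered version} of $K$. It is positive definite if and only if $K$ is conditionally positive definite.

\paragraph{Chaos over a general measure}
For $s>0$, let $\M_s$ be the set of $m\in\M$ such that, for every compact $B\subset X$,
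\[
\int_B|x-y|^{-s}\dd m(y)<\infty\qquad\text{for $m$-a.e.\ }x .
\]
Such an $m$ is diffuse. It is also an increasing limit of compactly supported restrictions of finite $s$-energy. Let $h$ be a centered Gaussian field with covariance $K$, let $s>\gamma^2$, and let $m\in\M_s$. The $L^2$ theory of~\cite{Kah85} (see also~\cite[Ch.~3]{BerPow}), applied to these restrictions, gives a random measure $\wick{h}m$ with the following standard properties.
\begin{enumerate}[(C1)]
\item Tested against a bounded compactly supported function, $\exp(h_\eps-\frac12\E[h_\eps^2])\,m$ converges in $L^1$ to $\wick{h}m$. In particular $\E[\wick{h}m]=m$.
\item If $\varphi m\in\M_s$, then $\wick{h}(\varphi m)=\varphi\,\wick{h}m$. Adding a continuous function $f$ to $h$, with the normalization in (C1) unchanged, multiplies $\wick{h}m$ by $e^f$.
\item The measure $M=\wick{h}m$ satisfies \eqref{eq:Mecke} with $m$ in place of $\sigma$.
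\end{enumerate}
As a limit in probability, $\wick{h}m$ has a version that is jointly measurable in $(h,m)$.

It is known that the field can be recovered from the logarithms of the masses of small sets~\cite{BSS23,Vih}. We include a short proof of the version we need.

\begin{lemma}\label{l:field}
Let $K$ be a positive definite kernel and $N=\wick{h}\sigma$. There are a measurable set $\M^\circ\subset\M$ and a scale-invariant map $\mathsf h$ from $\M^\circ$ to the distributions on $X$ such that:
\begin{enumerate}[$(a)$]
\item almost surely $N\in\M^\circ$ and $\mathsf h(N)=h-h(\rho_0)$;
\item if $m\in\M^\circ$ and $f\in C(X)$, then $e^fm\in\M^\circ$ and $\mathsf h(e^fm)=\mathsf h(m)+f-\int f\rho_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\rho\in C_c^\infty(X)$ with $\int\rho=0$. Let $Q$ range over the intervals $[j/n,(j+1)/n)$ that meet the support of $\rho$. For large $n$ they lie in a fixed compact $B\subset X$. Set
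\[
\rho_Q:=\int_Q\rho,\qquad \Lambda_n(m):=\sum_Q\rho_Q\log mQ .
\]
We claim that $\Var(\Lambda_n(N)-h(\rho))\to0$.

Let $N_\eps$ be the approximation in (C1), let $\pi_Q$ be its normalized restriction to $Q$, and let $K_\eps$ be the covariance of $h_\eps$. On $B^2$ we have $|K_\eps(x,y)|\le c+\gamma^2\log^+(1/|x-y|)$. Hence, for a fixed $0<s<1-\gamma^2$, the energy $I_\eps:=\iint_{B^2}|x-y|^{-s}\dd N_\eps\dd N_\eps$ satisfies $\E[I_\eps]\le c$. Identity \eqref{eq:Mecke} for $N_\eps$ and Jensen's inequality give
\[
1=\E\bigg[\int_Q\frac{\dd\sigma(x)}{\int_Qe^{K_\eps(x,y)}\dd N_\eps(y)}\bigg]\ge c\,(\sigma Q)^2\,\E\Big[\frac1{N_\eps Q}\Big].
\]
By Jensen's inequality again,
\begin{equation}\label{eq:energy}
\E\Big[\iint\log\frac1{|x-y|}\dd\pi_Q(x)\dd\pi_{Q'}(y)\Big]\le\frac1s\,\E\Big[\log\frac{I_\eps}{N_\eps Q\,N_\eps Q'}\Big]\le c\log n .
\end{equation}
The Gaussian Poincar\'e inequality yields
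\[
\Var\Big(\Lambda_n(N_\eps)-\int\rho h_\eps\Big)\le\sum_{Q,Q'}\E\Big[\iint_{Q\times Q'}K_\eps\dd\lambda\dd\lambda\Big],\qquad\lambda:=\sum_Q\rho_Q\pi_Q-\rho\dd x .
\]
Here $\lambda Q=0$ and $|\lambda|Q\le c/n$. By \eqref{eq:energy}, equal or adjacent pairs contribute $O(n^{-1}\log n)$. The other pairs at distance at most $n^{-1/2}$ contribute $O(n^{-1/2}\log n)$. On the remaining pairs $|\nabla K_\eps|\le c\,n^{1/2}$ for small $\eps$, so they contribute $O(n^{-1/2})$ because $\lambda Q=0$. The claim follows from Fatou's lemma as $\eps\to0$.

Now take a countable dense set of such $\rho$. There are constants $b_n(\rho)$ and a common subsequence along which $\Lambda_n(N)-b_n(\rho)\to h(\rho)$ almost surely. Let $\M^\circ$ consist of the fully supported $m$ for which the limits of $\Lambda_n(m)-b_n(\rho)$ along this subsequence exist and are the values of a distribution annihilating $\rho_0$. Call this distribution $\mathsf h(m)$. Then $(a)$ holds. Part $(b)$ holds because $\Lambda_n(e^fm)-\Lambda_n(m)\to\int\rho f$ for every fully supported $m$.
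\end{proof}

\paragraph{Mecke pairs}
We call $(\mu,\nu)$ a \emph{Mecke pair for $(K,\sigma)$} if \eqref{eq:pair} holds for all scale-invariant $F\ge0$.

\begin{lemma}\label{l:pairs}
Let $(\mu,\nu)$ be a Mecke pair for $(K,\sigma)$, and let $0<s<1-\gamma^2$.
\begin{enumerate}[$(a)$]
\item We have $\E[\mu]=\sigma$. Almost surely, $\nu$ has full support, $\mu,\nu\in\M_s$, and $e^{K_x}\nu\in\M_s$ for a.e.\ $x$.
\item $(\mu,e^a\nu)$ is a Mecke pair for $(K^a,\sigma)$. If $\varphi>0$ is continuous and $\sigma$-integrable, then $(\varphi\mu,\varphi\nu)$ is a Mecke pair for $(K,\varphi\sigma)$. Mecke pairs are preserved by restriction to open subintervals and by smooth changes of coordinate.
\item Let $h'$ be a centered Gaussian field independent of $(\mu,\nu)$, whose covariance $K'$ is a kernel with parameter $\gamma'$. If $\gamma^2+\gamma'^2<1$, then $(\wick{h'}\mu,\wick{h'}\nu)$ is a Mecke pair for $(K+K',\sigma)$.
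\end{enumerate}
\end{lemma}

\begin{proof}
$(a)$ The choice $F=\mathbf 1_B(x)$ gives $\E[\mu]=\sigma$. The choice $F=\mathbf 1_B(x)\mathbf 1\{mB=0\}$ gives $\nu B>0$ a.s.\ for every open interval $B$.

Since $s+\gamma^2<1$, for compact $B$ we have $\int_B|x-y|^{-s}e^{K(x,y)}\dd\nu(y)<\infty$ for a.e.\ $x$. Taking for $F$ the indicator of $\{\int_B|x-y|^{-s}\dd m(y)=\infty\}$ shows that $\mu\in\M_s$ a.s. Taking $F=\mathbf 1\{m\notin\M_s\}$ then shows that $e^{K_x}\nu\in\M_s$ for a.e.\ $x$. Since $e^{-K_x}$ is locally bounded, also $\nu\in\M_s$.

$(b)$ Each assertion follows by substitution in \eqref{eq:pair}.

$(c)$ Choose $s>\gamma'^2$. By $(a)$, the measures $\tilde\mu:=\wick{h'}\mu$ and $\tilde\nu:=\wick{h'}\nu$ are defined. If $F$ is scale-invariant, so is $F'(m,x):=\E[F(e^{K'_x}\,\wick{h'}m,x)]$. Using (C3), \eqref{eq:pair} and (C2) in turn, we get
\begin{align*}
\E\Big[\int F(\tilde\mu,x)\dd\tilde\mu(x)\Big]&=\E\Big[\int F'(\mu,x)\dd\mu(x)\Big]\\
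&=\int\E\big[F'(e^{K_x}\nu,x)\big]\dd\sigma(x)=\int\E\big[F(e^{K_x+K'_x}\tilde\nu,x)\big]\dd\sigma(x).\qedhere
\end{align*}
\end{proof}

\section{Proof and corollaries}\label{s:proof}

The core of the argument is uniqueness for one particular kernel and intensity.

\begin{proposition}\label{p:log}
Let $X=(-1,1)$ and $0<\theta<1$, and set
\begin{equation}\label{eq:model}
K(x,y)=-\theta\log|x-y|,\qquad \dd\sigma(x)=(1-x^2)^{-(1+\theta)/2}\dd x .
\end{equation}
If $(\mu,\nu)$ and $(\mu',\nu')$ are Mecke pairs for $(K,\sigma)$, then $\nu\approx\nu'$.
\end{proposition}

\begin{proof}
Since $\sigma$ is finite, $\mu$ is a.s.\ finite. By \eqref{eq:pair}, so is $e^{K_x}\nu$ for a.e.\ $x$. As $K$ is bounded below, $\nu$ is finite as well. By Lemma~\ref{l:pairs}, it is non-zero and diffuse.

\medskip
\emph{Step 1: removing a second root.} We say that a function has \emph{degree $-1$} if it is homogeneous of degree $-1$ in its measure argument. Let $\Psi(m,x,y)\ge0$ have degree $-1$. Then
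\[
F(m,x):=\int\Psi(e^{-K_x-K_y}m,x,y)\,e^{-K(x,y)}\dd m(y)
\]
is scale-invariant, and \eqref{eq:pair} reads
\[
\E\Big[\iint\Psi(e^{-K_x-K_y}\mu,x,y)\,e^{-K(x,y)}\dd\mu(x)\dd\mu(y)\Big]
=\E\Big[\iint\Psi(e^{-K_y}\nu,x,y)\dd\nu(y)\dd\sigma(x)\Big].
\]
The left-hand side does not change when the last two arguments of $\Psi$ are exchanged. Hence, for every $\Psi(m,y)\ge0$ of degree $-1$,
\begin{equation}\label{eq:swap}
\sigma X\cdot\E\Big[\int\Psi(e^{-K_y}\nu,y)\dd\nu(y)\Big]=\E\Big[\iint\Psi(e^{-K_y}\nu,x)\dd\nu(y)\dd\sigma(x)\Big].
\end{equation}
Write $e^{-K_y}\nu=Z_y\,\omega_y$, where $Z_y>0$ and $\omega_y$ is a probability measure. On the compact space of probability measures on $[-1,1]$, define
\[
\Pi:=\frac1{\sigma X}\,\E\Big[\int Z_y^{-1}\,\delta_{\omega_y}\dd\nu(y)\Big].
\]
Taking $\Psi(m,y)=\Phi(e^{K_y}m,y)$ in \eqref{eq:swap}, we obtain, for every $\Phi\ge0$ of degree $-1$,
\begin{equation}\label{eq:level}
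\E\Big[\int\Phi(\nu,y)\dd\nu(y)\Big]=\iint\Phi(e^{K_x}\omega,x)\dd\sigma(x)\dd\Pi(\omega).
\end{equation}
In particular, for scale-invariant $F\ge0$ the choice $\Phi=F(m)/mX$ gives
\begin{equation}\label{eq:recover}
\E[F(\nu)]=\iint\frac{F(e^{K_x}\omega)}{(e^{K_x}\omega)X}\dd\sigma(x)\dd\Pi(\omega).
\end{equation}
Since $\theta<1$, the integral $\int_{-1}^1(e^{K_x}\omega)X\dd x$ is bounded uniformly in $\omega$. By Jensen's inequality, for $F=1$ the inner integral in \eqref{eq:recover} is therefore bounded away from zero. Thus $\Pi$ is finite. By \eqref{eq:recover}, it suffices to show that $\Pi$ depends only on $\theta$.

\medskip
\emph{Step 2: a test function for which both integrals are explicit.} Put $q:=e^{i\pi\theta/2}$ and
\[
\Phi_0(m,x):=\re\frac1{q\,m(-1,x)+\bar q\,m(x,1)} .
\]
This function has degree $-1$, and it is non-negative because $\re q>0$. Suppose that $m$ is finite, non-zero and diffuse, and that $x$ is sampled from $m/mX$. Then $m(-1,x)/mX$ is uniform on $[0,1]$. Therefore
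\begin{equation}\label{eq:rooted}
\int\Phi_0(m,x)\dd m(x)=\re\int_0^1\frac{\dd v}{qv+\bar q(1-v)}=\pi c_\theta,\qquad c_\theta:=\frac{\theta}{2\sin(\pi\theta/2)} .
\end{equation}

For $z\in\mathbb C\setminus[-1,1]$, let $r(z):=\sqrt{z^2-1}$ with $r(z)\sim z$ at infinity. For $y\in[-1,1]$, the number $(z-y)/r(z)$ is a convex combination of $\sqrt{(z-1)/(z+1)}$ and its reciprocal. It therefore has positive real part. For a finite non-zero measure $m$ we may thus define, using the principal branch,
\begin{equation}\label{eq:G}
G_m(z):=\int\Big(\frac{r(z)}{z-y}\Big)^{\theta}\dd m(y).
\end{equation}
The integrand has argument in $(-\pi\theta/2,\pi\theta/2)$. Hence $G_m$ has no zeros, and more precisely
\begin{equation}\label{eq:lower}
|G_m(z)|\ge\cos(\pi\theta/2)\,mX\,|r(z)|^\theta(1+|z|)^{-\theta}.
\end{equation}
We claim that, for every real polynomial $P$,
\begin{equation}\label{eq:Cauchy}
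\frac1{2\pi i}\oint_{|z|=2}\frac{e^{P(z)}\dd z}{r(z)\,G_m(z)}=\frac1\pi\int e^{P(x)}\,\Phi_0(e^{K_x}m,x)\dd\sigma(x).
\end{equation}
Deform the contour to the ellipse $z=\cosh(\tau+it)$, $t\in(-\pi,\pi)$, where $\tau>0$. On this ellipse $r(z)=\sinh(\tau+it)$, so the left-hand side equals $\frac1{2\pi}\int_{-\pi}^{\pi}e^{P(z)}G_m(z)^{-1}\dd t$. We have $|r(z)|\ge|\sin t|$. Also, for $y=\cos t'$,
\[
|z-y|=2\,\Big|\sinh\frac{\tau+i(t+t')}2\Big|\,\Big|\sinh\frac{\tau+i(t-t')}2\Big|\ge|\cos t-y| .
\]
For a.e.\ $t\in(0,\pi)$, the point $x=\cos t$ satisfies $\int|x-y|^{-\theta}\dd m(y)<\infty$. For such $t$, dominated convergence gives
\[
G_m(z)\longrightarrow(\sin t)^\theta\int q^{\sgn(x-y)}\,|x-y|^{-\theta}\dd m(y)\qquad\text{as }\tau\downarrow0 .
\]
At $-t$ the limit is the complex conjugate. By \eqref{eq:lower}, $|G_m(z)|^{-1}\le c\,|\sin t|^{-\theta}$ for $\tau\le1$, and this bound is integrable. A second use of dominated convergence proves \eqref{eq:Cauchy}.

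Now apply \eqref{eq:level} to $\Phi(m,x):=e^{P(x)}\Phi_0(e^Pm,x)$. Evaluate the left-hand side by \eqref{eq:rooted} and the right-hand side by \eqref{eq:Cauchy}. The result is a closed equation for $\Pi$: for every real polynomial $P$,
\begin{equation}\label{eq:closed}
\int\bigg(\frac1{2\pi i}\oint_{|z|=2}\frac{e^{P(z)}\dd z}{r(z)\,G_{e^P\omega}(z)}\bigg)\dd\Pi(\omega)=c_\theta .
\end{equation}

\medskip
\emph{Step 3: a recurrence for the moments of $\Pi$.} Grade the ring $\R[t_1,t_2,\dots]$ by $\deg t_k=k$. Its component $\mathcal R_n$ of degree $n$ is finite-dimensional. Define polynomials $p_j\in\mathcal R_j$, operators $D_j$ and numbers $b_l$ by
\begin{gather*}
\exp\Big(\sum_{k\ge1}t_kz^k\Big)=\sum_{j\ge0}p_jz^j,\qquad
\exp\Big(\sum_{k\ge1}\frac{\theta}{k}z^{-k}\frac{\partial}{\partial t_k}\Big)=\sum_{j\ge0}z^{-j}D_j,\\
(1-z^{-2})^{-(1+\theta)/2}=\sum_{l\ge0}b_lz^{-l}.
\end{gather*}
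The operator $D_j$ lowers the degree by $j$. For a probability measure $\omega$, consider the formal series
\begin{equation}\label{eq:u}
u^\omega:=\Big(\int e^{\sum_kt_ky^k}\dd\omega(y)\Big)^{-1}=\Big(1+\sum_{j\ge1}p_j\int y^j\dd\omega(y)\Big)^{-1}=\sum_{n\ge0}u_n^\omega,\qquad u_n^\omega\in\mathcal R_n,
\end{equation}
and set $u_n:=\int u^\omega_n\dd\Pi(\omega)$.

Let $P(y)=\sum_{k\ge1}t_ky^k$, with finitely many $t_k$ non-zero. For $|z|>1$,
\[
r(z)\,G_{e^P\omega}(z)=z\,(1-z^{-2})^{(1+\theta)/2}\int\exp\Big(\sum_{k\ge1}\big(t_k+\tfrac\theta kz^{-k}\big)y^k\Big)\dd\omega(y).
\]
The reciprocal of the last integral is holomorphic in $(t,z^{-1})$ near the origin. By Taylor's formula, its power series is $\sum_jz^{-j}D_ju^\omega$. Taking the residue at infinity, we find that the contour integral in \eqref{eq:closed} has the Taylor series $\sum_{l,j}b_l\,p_{j+l}D_ju^\omega$ at $t=0$.

By \eqref{eq:lower}, each $t$-derivative of this contour integral is bounded near $t=0$, uniformly in $\omega$. Since $\Pi$ is finite, we may integrate the Taylor coefficients against $\Pi$. Comparing terms of degree $n$ in \eqref{eq:closed} gives
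\begin{equation}\label{eq:rec}
u_0=c_\theta,\qquad\sum_{j=0}^np_jD_ju_n=-\sum_{l=1}^nb_l\sum_{j=0}^{n-l}p_{j+l}D_ju_{n-l},\quad n\ge1 .
\end{equation}

Equip $\R[t_1,t_2,\dots]$ with the scalar product for which the monomials are orthogonal and $\|\prod_kt_k^{n_k}\|^2=\prod_kn_k!\,(\theta/k)^{n_k}$. The adjoint of multiplication by $t_k$ is $\frac\theta k\,\partial/\partial t_k$. Hence the adjoint of multiplication by $p_j$ is $D_j$. Since $D_0$ is the identity,
\[
\Big\langle w,\sum_{j=0}^np_jD_jw\Big\rangle=\sum_{j=0}^n\|D_jw\|^2\ge\|w\|^2,\qquad w\in\mathcal R_n .
\]
So $\sum_jp_jD_j$ is invertible on $\mathcal R_n$, and \eqref{eq:rec} determines every $u_n$.

The polynomials $p_1,p_2,\dots$ are algebraically independent, because $p_j-t_j$ depends only on $t_1,\dots,t_{j-1}$. By \eqref{eq:u}, the coefficient of $p_{j_1}\cdots p_{j_k}$ in $u_{j_1+\dots+j_k}$ is a non-zero combinatorial constant times
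\[
\int\prod_{i=1}^k\Big(\int y^{j_i}\dd\omega(y)\Big)\dd\Pi(\omega).
\]
By the Stone--Weierstrass theorem, these numbers and the total mass $u_0$ determine $\Pi$.
\end{proof}

\begin{remark}
Several ingredients above are classical in other contexts. Moving a logarithmic charge off the real axis at the cost of a phase goes back to the Coulomb gas integrals of Dotsenko and Fateev~\cite{Dot85}. Transforms of the type \eqref{eq:G} are a basic tool for Dirichlet means~\cite{CifReg90}. The scalar product in Step~3 is that of the Jack symmetric functions~\cite[\S VI.10]{Mac95}. As in~\cite{DSL}, uniqueness comes from a recurrence for moments. Here the recurrence closes in degree $-1$, where all the moments are finite.
\end{remark}

We now pass to general kernels. Comparing logarithmic kernels by adding independent fields is a familiar device, see e.g.~\cite{JSW19}. We must also remove the added field at the end.

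\begin{proof}[Proof of Theorem~\ref{t:main}]
Suppose that $K^a$ is positive definite, and let $N$ be the corresponding chaos. By \eqref{eq:Mecke} and Lemma~\ref{l:pairs}$(b)$, $(N,e^{-a}N)$ is a Mecke pair for $(K,\sigma)$. This proves that $(i)$ implies $(ii)$. We shall show that $(ii)$ implies $(i)$ with $K^a$ the centered version of $K$. All solutions of $(ii)$ then agree in law up to a random factor, which gives the last assertion as well.

By Lemma~\ref{l:pairs}$(b)$ we may assume that $K\rho_0=0$. Let $(\mu,\nu)$ be a Mecke pair. Restrict it to a bounded open interval $J$ that contains the support of $\rho_0$ and has its closure in $X$.

\medskip
\emph{Adding a field.} Fix $\theta\in(\gamma^2,1)$. For $L>0$ set $\ell(v):=-\log|2\sinh(Lv/2)|$. We have the two expansions
\[
\ell(v)=-\frac{L|v|}2+\sum_{n\ge1}\frac{e^{-nL|v|}}n,\qquad
\ell(v)+\log|Lv|=-\sum_{n\ge1}\log\Big(1+\frac{L^2v^2}{4\pi^2n^2}\Big).
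\]
Let $\rho\in C_c^\infty(J)$ have integral zero, and let $R\in C_c^\infty(J)$ be its primitive. Since $e^{-nL|v|}$ is positive definite, the first expansion gives
\[
\iint\ell(x-y)\rho(x)\rho(y)\dd x\dd y\ge L\|R\|_{L^2}^2 .
\]
Since $\log(1+v^2/b^2)=2\int_0^\infty(1-\cos kv)\,e^{-bk}k^{-1}\dd k$, the second expansion shows that $\ell(v)+\log|v|$ is conditionally positive definite. Integrating by parts in both variables gives $|\langle\rho,g\rho\rangle|\le c\|R\|_{L^2}^2$. Hence, for $L$ large,
\[
\theta\,\ell(x-y)-K(x,y)=(\theta-\gamma^2)\,\ell(x-y)+\gamma^2\big(\ell(x-y)+\log|x-y|\big)-g(x,y)
\]
is conditionally positive definite on $J$. Let $K'$ be its centered version, and let $h'$ be an independent centered Gaussian field with covariance $K'$. The kernel $\tilde K:=K+K'$ is the centered version of $\theta\,\ell(x-y)$, so it is positive definite. Let $\tilde N$ be the chaos on $J$ with kernel $\tilde K$ and intensity $\sigma$, and let $\tilde\nu:=\wick{h'}\nu$.

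By \eqref{eq:Mecke} and Lemma~\ref{l:pairs}$(c)$, both $\tilde N$ and $\tilde\nu$ are second components of Mecke pairs for $(\tilde K,\sigma)$. Choose constants $A,A'$ such that $\psi(x):=Ae^{Lx}+A'$ maps $J$ onto $(-1,1)$. Then
\[
\tilde K(x,y)=-\theta\log|\psi(x)-\psi(y)|+\tilde a(x)+\tilde a(y)
\]
for some $\tilde a\in C^2(J)$. The operations in Lemma~\ref{l:pairs}$(b)$, which are invertible, therefore transform $(\tilde K,\sigma)$ into \eqref{eq:model}. Proposition~\ref{p:log} yields
\begin{equation}\label{eq:tilde}
\tilde\nu\approx\tilde N .
\end{equation}

\emph{Removing the field.} Let $\mathsf h$ be the map of Lemma~\ref{l:field} for $\tilde K$. Since $\tilde K\rho_0=0$, it recovers the field of $\tilde N$ exactly. The map $\mathsf h$ is scale-invariant, and so is the property that $m$ is a positive multiple of $\wick{\mathsf h(m)}\sigma$. Here the chaos is defined as a limit along a fixed, sufficiently fast sequence $\eps\to0$. By \eqref{eq:tilde}, $\tilde h:=\mathsf h(\tilde\nu)$ is therefore a centered Gaussian field with covariance $\tilde K$, and
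\begin{equation}\label{eq:factor}
\wick{h'}\nu=S\,\wick{\tilde h}\sigma\qquad\text{a.s.},
\end{equation}
where $S>0$ is a function of $(\nu,h')$.

Fix $\nu$, and shift $h'$ by $f=K'\rho$ with $\rho\in C_c^\infty(J)$. Note that $\int f\rho_0=0$. By (C2) and Lemma~\ref{l:field}$(b)$, the shift adds $f$ to $\tilde h$ and multiplies both chaos measures in \eqref{eq:factor} by $e^f$. So it leaves $S$ and $h:=\tilde h-h'$ unchanged. These shifts are dense in the Cameron--Martin space of $h'$. A function that is a.s.\ invariant under a dense subspace of such shifts is a.s.\ constant~\cite[\S2.5]{Bog98}. Hence $S$ and $h$ are a.s.\ functions of $\nu$ alone.

In particular $h$ is independent of $h'$, and dividing characteristic functions gives
\[
\E\big[e^{ih(\rho)}\big]=\exp\big(-\tfrac12\langle\rho,(\tilde K-K')\rho\rangle\big)=\exp\big(-\tfrac12\langle\rho,K\rho\rangle\big).
\]
Thus $K$ is positive definite on $J$, and $h$ is a centered Gaussian field with covariance $K$. Take the conditional expectation of \eqref{eq:factor} given $\nu$. By (C1), this gives $\nu=S\,\wick{h}\sigma$ on $J$.

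Finally let $J$ increase to $X$. We see that $K$ is positive definite on $X$. Moreover, if $N$ is its chaos and $B$ is a fixed compact interval, then $\nu/\nu B$ and $N/NB$ have the same law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:exact}]
If $M$ satisfies \eqref{eq:Mecke}, then $(M,M)$ is a Mecke pair. Theorem~\ref{t:main} with $a=0$ gives $M\approx N$.

Suppose that $\kappa=0$, and write $N=\wick{h}\sigma$. Choose $\rho_n$ with $\int\rho_n=1$ and $\langle\rho_n,K\rho_n\rangle\to0$. Then $h(\rho_0)=\lim_nh(\rho_0-\rho_n)$ in $L^2$. By Lemma~\ref{l:field}, there is therefore a scale-invariant map $\mathsf m\colon\M\to\M$ with $\mathsf m(N)=N$ a.s. Let $S(m)$ be the positive number such that $m=S(m)\,\mathsf m(m)$, and put $S(m):=0$ if there is no such number or if $m=0$.

We have $S(N)=1$ a.s. By \eqref{eq:Mecke} with $F=\mathbf 1\{S\ne1\}$, also $S(e^{K_x}N)=1$ a.s.\ for a.e.\ $x$. The condition $S(e^{K_x}m)=S(m)>0$ is scale-invariant, so it holds for $m=M$ as well. Let $A$ be an event of positive probability determined by $S(M)$. Multiplying $F$ in \eqref{eq:Mecke} by the corresponding indicator of $S$, we see that $M$ conditioned on $A$ again satisfies \eqref{eq:Mecke}. Hence $\mathsf m(M)$ conditioned on $A$ has the law of $N$. In other words, $S(M)$ and $\mathsf m(M)$ are independent. It follows that
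\[
\sigma X=\E[MX\mid A]=\E[S(M)\mid A]\,\sigma X
\]
for every such $A$. Thus $S(M)=1$ a.s., and $M$ has the law of $N$.

Suppose that $\kappa>0$. Then $K-\kappa$ is positive definite; let $N'$ be its chaos. Let $Z>0$ be independent of $N'$, with $\E[Z\varphi(Z)]=\E[\varphi(e^\kappa Z)]$ for all $\varphi\ge0$. Then $ZN'$ satisfies \eqref{eq:Mecke}. One such $Z$ is lognormal, and it has $\E[Z^{1/2}]=e^{-\kappa/8}$. Another takes the value $e^{n\kappa}$, $n\in\mathbb Z$, with probability proportional to $e^{-\kappa(n+1/2)^2/2}$. For this choice, Poisson summation gives
\[
\E[Z^{1/2}]=e^{-\kappa/8}\,\frac{\sum_ne^{-\kappa n^2/2}}{\sum_ne^{-\kappa(n+1/2)^2/2}}>e^{-\kappa/8}.
\]
The total masses of the two solutions therefore have different laws.
\end{proof}

If one samples a point from a Dirichlet--Ferguson process with diffuse intensity, deletes its atom and renormalizes, the result is independent of the point~\cite{DSL}. The first corollary characterizes the normalized chaos by a multiplicative version of this property.

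\begin{corollary}[A characterization by independence]\label{c:indep}
Let $K$ be as in \eqref{eq:K}, and let $\sigma X=1$. Let $\eta$ be a random probability measure on $X$ with intensity $\sigma$. Given $\eta$, let $\xi$ have law $\eta$. The following are equivalent:
\begin{enumerate}[$(i)$]
\item $K$ is conditionally positive definite and, for the chaos $N$ with intensity $\sigma$ and any positive definite kernel of the form $K^a$,
\begin{equation}\label{eq:biased}
\E[G(\eta)]=\E\big[NX\cdot G(N/NX)\big]\qquad\text{for all }G\ge0;
\end{equation}
\item every scale-invariant function of $e^{-K_\xi}\eta$ is independent of $\xi$.
\end{enumerate}
\end{corollary}

\begin{proof}
Statement $(ii)$ implies that $(\eta,e^{-K_\xi}\eta)$ is a Mecke pair. Let $F(m):=G(m/mX)$. Theorem~\ref{t:main} and \eqref{eq:Mecke} then give
\[
\E[G(\eta)]=\int\E\big[F(e^{K^a_x}N)\big]\dd\sigma(x)=\E[NX\cdot F(N)] .
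\]
Conversely, assume $(i)$. By \eqref{eq:Mecke}, we can realize $(\eta,\xi)$ with $\xi$ independent of $N$ and $\eta$ proportional to $e^{K^a_\xi}N$. Then $e^{-K_\xi}\eta$ is proportional to $e^{-a}N$.
\end{proof}

\begin{corollary}[Moments of the normalized chaos]
Let $0<\theta<1$, and let $N$ be the chaos with the kernel and intensity \eqref{eq:model}. Then the polynomials $u_n:=\E[u_n^{N/NX}/NX]$ are given by the recurrence \eqref{eq:rec}. In particular,
\[
\E\Big[\frac1{NX}\Big]=\frac{\theta}{2\sin(\pi\theta/2)} .
\]
\end{corollary}

\begin{proof}
The kernel is positive definite, since $-\log|x-y|=\log2+\sum_{k\ge1}\frac2kT_k(x)T_k(y)$ in terms of the Chebyshev polynomials. By \eqref{eq:Mecke}, identity \eqref{eq:level} holds for $\nu=N$ and $\Pi=\E[\delta_{N/NX}/NX]$. The rest of the proof of Proposition~\ref{p:log} uses only \eqref{eq:level}.
\end{proof}

The last formula is a special case of the moment formula that Remy and Zhu~\cite{RemZhu20} obtained from the BPZ equations.

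\section{An application to $\beta$-ensembles}\label{s:appl}

Let $V\colon\R\to\R$ be continuous, with $V(x)/\log|x|\to\infty$ as $|x|\to\infty$. Let $(x_1,\dots,x_n)$ have density proportional to
\[
\prod_{i<j}|x_i-x_j|^\beta\prod_{i}e^{-\beta nV(x_i)} .
\]
We use two classical facts~\cite[Thm.~2.6.1, Lem.~2.6.2]{AGZ10}. First, $\frac1n\sum_i\delta_{x_i}$ converges weakly in probability to a compactly supported probability measure $\sigma$, the equilibrium measure. Second, if $U(z):=\int\log|z-y|\dd\sigma(y)$, then $V-U$ is $\sigma$-a.e.\ constant. Write $\chi_n(z):=\prod_i(z-x_i)$.

\begin{theorem}\label{t:beta}
Let $0<\beta<1$. Assume that $\sigma$ is carried by a bounded open interval $X$, on which it has a continuous, strictly positive density. Let $N$ be the chaos with kernel $\beta\log(|X|/|x-y|)$ and intensity $\sigma$, where $|X|$ is the length of $X$. Then, in law for the weak topology:
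\begin{enumerate}[$(a)$]
\item the probability measure $\nu_n$ proportional to $\mathbf 1_X|\chi_n|^\beta e^{-\beta nV}\dd x$ converges to $N/NX$;
\item the conditional law $\eta_n$ of $x_1$ given $x_2,\dots,x_n$ converges to a random probability measure $\eta$ with the law \eqref{eq:biased}.
\end{enumerate}
\end{theorem}

The only estimate we need is deterministic.

\begin{lemma}\label{l:near}
In the setting of Theorem~\ref{t:beta}, let $B\subset X$ be compact. There is a constant $c$ such that, for all $n$, all $(x_1,\dots,x_n)\in\R^n$ and all $0<\eps\le1/2$,
\[
\frac1n\sum_i\int_{B\cap\{|x-x_i|\le\eps\}}|x-x_i|^{-\beta}\dd\nu_n(x)\le c\,\big(\eps^{1-\beta}+n^{\beta-1}\big).
\]
\end{lemma}

\begin{proof}
By an affine change of variable we may take $X=(-1,1)$. The function $U$ is continuous at the points of $X$, so $V-U$ is constant on $X$. By upper semicontinuity, $U$ is bounded below on $[-1,1]$. It is then bounded below on $\mathbb C$, by comparison with the nearest point of $[-1,1]$.

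Set $w(z):=|\chi_n(z)|^\beta e^{-\beta nU(z)}$. On $X$, the measure $\nu_n$ is proportional to $w\dd x$. For $|\zeta|<1$ put $z=(\zeta+\zeta^{-1})/2$. The function $|1-\zeta^2|\,w(z)$ is bounded and subharmonic in the disc, and continuous up to the circle except possibly at $\pm1$. It is therefore dominated by its Poisson integral. For $z=x+i\delta$ with $x\in B$ and $0<\delta\le1$, we have
\[
1-|\zeta|\le c\,\delta,\qquad|1-\zeta^2|\ge1/c,\qquad|z-\cos t|\le c\,|\zeta-e^{it}| .
\]
Hence
\[
w(x+i\delta)\le c\int_X\frac{\delta\,w(y)\dd y}{\delta^2+(x-y)^2},\qquad\text{and so}\qquad\int_Bw(x+i\delta)\dd x\le c\int_Xw(y)\dd y .
\]
The density of $\sigma$ is bounded near $B$, so $U(x+i\delta)-U(x)\le c\,\delta$ on $B$. We conclude that
\begin{equation}\label{eq:product}
\int_B\prod_i\Big(1+\frac{\delta^2}{(x-x_i)^2}\Big)^{\beta/2}\dd\nu_n(x)\le c\,e^{cn\delta}.
\end{equation}

Let $k(x,\delta)$ be the number of indices $i$ with $|x-x_i|\le\delta$. The integrand in \eqref{eq:product} is at least $2^{\beta k(x,\delta)/2}$. By Jensen's inequality, $\int_Bk(x,\delta)\dd\nu_n(x)\le c(1+n\delta)$. Summing over dyadic $\delta$, we see that the range $1/n<|x-x_i|\le\eps$ contributes at most $c\,\eps^{1-\beta}$.

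For the remaining range take $\delta=1/n$. Each factor in \eqref{eq:product} with $|x-x_i|\le1/n$ is at least $2^{\beta/2}$, so the sum of these factors is at most $c$ times their product. Each is also at least $(n|x-x_i|)^{-\beta}$. This range therefore contributes at most $c\,n^{\beta-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:beta}]
Regard $\nu_n$ as a measure on the closure of $X$. Pass to a subsequence along which $(\nu_n,x_1)$ converges in law to some $(\nu,\xi)$. Given the unordered configuration, which determines $\nu_n$, the point $x_1$ is distributed according to the empirical measure. Hence $\xi$ has law $\sigma$ and is independent of $\nu$.

By exchangeability and Lemma~\ref{l:near}, the integral $\int_{|y-x_1|\le\eps}|y-x_1|^{-\beta}\dd\nu_n(y)$ tends to zero in probability when first $n\to\infty$ and then $\eps\to0$. Truncating the singularity, we obtain
\[
\big(|x_1-\cdot\,|^{-\beta}\nu_n,\ x_1\big)\longrightarrow\big(|\xi-\cdot\,|^{-\beta}\nu,\ \xi\big)\qquad\text{in law}.
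\]
The restriction of $\eta_n$ to $X$ is proportional to $|x_1-\cdot\,|^{-\beta}\nu_n$, and $\E[\eta_nX]=\mathbb P(x_1\in X)\to1$. Thus $(\eta_n,x_1)\to(\eta,\xi)$ in law, where $\eta$ is the normalization of $|\xi-\cdot\,|^{-\beta}\nu$.

By the definition of $\eta_n$, we have $\E[\int F(\eta_n,x)\dd\eta_n(x)]=\E[F(\eta_n,x_1)]$. For bounded continuous $F$ this identity passes to the limit, and the limiting identity extends to all $F\ge0$. In particular $\E[\eta]=\sigma$, so neither $\eta$ nor $\nu$ charges the endpoints of $X$. Since $\xi$ is independent of $\nu$, the limiting identity says that $(\eta,\nu)$ is a Mecke pair with $\gamma^2=\beta$. Theorem~\ref{t:main} and Corollary~\ref{c:indep} identify the laws of $\nu$ and $\eta$, which therefore do not depend on the subsequence.
\end{proof}

\end{document}
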